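# Removable Blocks: Exact Bayesian Causal Structure Learning in the Presence of Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give exact algorithms for Bayesian averaging over the Markov equivalence classes (MECs) of maximal ancestral graphs (MAGs), in which every class is counted once. Existing single-exponential algorithms average over DAGs and exclude unobserved confounders. Our main tool is a unique factorization theorem: every MEC of MAGs can be taken apart by removing irreducible *blocks* of variables, and the blocks do not depend on the order of removal, up to exchanges of single variables. Given the weights of $L$ candidate blocks on $n$ variables, we normalize the posterior in $O(n^23^n+L)$ operations. If no strong component has more than $c$ confounded variables, then $2^{O(cn)}$ operations suffice, with no bound on the degrees, the block sizes, or the total number of confounders. This exponent is optimal for black-box local scores. With polynomial overhead, we obtain exact posterior probabilities of adjacencies and of confounding, and exact posterior samples of partial ancestral graphs.

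## 1 Introduction

When some variables of a system are unobserved, the conditional independencies among the others are represented by a maximal ancestral graph (MAG). These independencies determine only the Markov equivalence class (MEC) of the MAG, and a finite sample usually leaves many MECs plausible. A posterior distribution over MECs expresses this uncertainty, but its normalizing constant has $2^{\Theta(n^2)}$ terms.

For directed acyclic graphs (DAGs), ordering-based methods avoid enumeration. They remove variables one at a time and remember only the set that remains, which leads to dynamic programs with $2^n$ states (Koivisto and Sood 2004; Tian and He 2009). These programs require causal sufficiency. They also count a MEC once for each of its orders or each of its DAGs.

Mokhtarian et al. (2023) addressed both issues for point estimation. Their removable orders (r-orders) exist in MAGs, are shared by all members of a MEC, and can be found by value iteration over subsets. Their cost function, however, is an edge count obtained from independence tests. A likelihood does not in general split along an r-order.

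We show that an invariant notion of removal that also splits the likelihood exists for every MAG, provided that one removes sets of variables. Our contributions are the following.

1. We introduce removable blocks and prove that every MEC of MAGs factors into blocks in an essentially unique way (Theorems 1 and 2).
2. We derive a recurrence that sums over the MECs of MAGs, counting each once (Theorem 3). It runs in time $3^n\operatorname{poly}(n)$ for MAGs of bounded degree whose blocks have up to order $n/\log n$ variables (Theorem 4 and Corollary 1).
3. For MAGs of arbitrary degree and block size, we determine the complexity in terms of the confounding width $c$. It is $2^{\Theta(cn)}$ (Theorem 5).
4. We compute posterior probabilities of structural features and sample from the posterior, both exactly (Theorem 6).

### Related Work

Friedman and Koller (2003) and Koivisto and Sood (2004) average over orders. Tian and He (2009) average over DAGs in $O(3^n)$ time for bounded in-degree, and Talvitie, Vuoksenmaa, and Koivisto (2019) sample DAGs exactly. Our recurrence follows the inclusion–exclusion scheme of Robinson (1973), which was used by Tian and He and, for MECs with a single DAG, by Steinsky (2003). Averages over the MECs of DAGs have been approximated by Markov chains (Madigan et al. 1996) and by listing the best classes (Chen and Tian 2014).

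With unobserved variables, a highest-scoring MAG can be found by integer programming (Chen, Dash, and Gao 2021) or by branch and bound (Rantanen, Hyttinen, and Järvisalo 2021). Bayesian approaches use Monte Carlo methods (Silva and Ghahramani 2009) or combine evidence from small subsets of variables (Claassen and Heskes 2012). We know of no published method, other than enumeration, for exact averaging over the MECs of MAGs.

Our structural results rest on the transformational characterization of Zhang and Spirtes (2005), which extends that of Chickering (1995). Blocks with one variable correspond to the vertices removed in work on collapsibility of DAGs (Xie and Geng 2009). For chain graphs, splitting a component within a MEC was studied by Sonntag and Peña (2015).

## 2 Preliminary and Problem Description

Let $\mathbf V$ be the set of $n$ observed variables, with a fixed reference order. Graphs have directed and bidirected edges. We write $Pa(X)$ for the parents of $X$ and $Sp(X)$ for its *spouses*, the vertices $Y$ with $X\leftrightarrow Y$. Every vertex is its own ancestor. An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it.

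A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. A *MAG* is an ancestral graph with no inducing path between nonadjacent vertices (Richardson and Spirtes 2002). Two MAGs are *Markov equivalent* if they have the same m-separations. The *partial ancestral graph* (PAG) of a MEC shows the edge marks common to all of its members.

A *district* is a connected component of the bidirected part of a graph. *Strong components* are defined by mutual reachability, where directed edges are traversed forward and bidirected edges either way. A variable is *confounded* if it has a spouse.

**Definition 1 (confounding width).** The width of a MAG is the largest number of confounded variables in one strong component. The width of a MEC is the smallest width of a member.

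A DAG has width $0$, and a MAG with $k$ bidirected edges has width at most $2k$. A MAG of width $2$ can have all of its variables confounded.

A *test path* is a path $(A,Q_1,\dots,Q_k,B,Y)$, with $k\ge0$, such that $A$ and $Y$ are nonadjacent and each $Q_i$ is a collider and a parent of $Y$. It is an unshielded triple if $k=0$ and a discriminating path otherwise. For $k\ge1$, ancestrality gives

$$Q_k\leftrightarrow B\leftrightarrow Y\ \text{ if $B$ is a collider},\qquad B\to Y\ \text{ otherwise.}\tag{1}$$

A *witness* for two MAGs is a path that is a test path in both, with $B$ a collider in exactly one.

**Fact 1** (Spirtes and Richardson 1996). *Two MAGs on the same vertices are Markov equivalent if and only if they have the same skeleton and no witness.*

A MAG is *loyal* if each of its bidirected edges appears in every Markov equivalent MAG. An edge $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$ and $Sp(Y)=Sp(X)$.

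**Fact 2** (Zhang and Spirtes 2005, Proposition 2, Lemma 2, and Theorem 2 with its proof).

*(a) Every MAG can be turned into a Markov equivalent loyal MAG by directing some of its bidirected edges.*

*(b) Reversing a covered edge gives a Markov equivalent MAG.*

*(c) Two Markov equivalent loyal MAGs are connected by a sequence of covered edge reversals that involves only edges on which they differ.*

### Problem Description

Each MEC $\mathcal M$ has a weight $W(\mathcal M)\ge0$, such as its prior times its marginal likelihood. We want to compute $Z=\sum_{\mathcal M}W(\mathcal M)$, to compute probabilities under the posterior $W/Z$, and to sample from it. The weights are products of local terms, as specified in Section 4.1. An arithmetic operation or the evaluation of a local term counts as one operation.

## 3 Ordering-based Methods: Removable Blocks vs Removable Variables

A variable is removable if deleting it preserves the m-separations among the other variables (Akbari et al. 2021). An r-order deletes such variables in succession. In the MAG

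$$X_1\to X_2\leftrightarrow X_3\leftarrow X_4,$$

every order is an r-order. Yet in no member of the MEC does a variable have only parents as neighbors, so none can be split off as an ordinary regression. The pair $\{X_2,X_3\}$ can be split off as a joint regression on $X_1$ and $X_4$. This section develops that operation for all MAGs.

**Definition 2 (class on a set).** A *graph on* $\mathbf S\subseteq\mathbf V$ is a MAG with vertex set $\mathbf V$ whose arrowheads all lie in $\mathbf S$. Its *inputs* are the non-isolated vertices outside $\mathbf S$. A *class on* $\mathbf S$ is an equivalence class of graphs on $\mathbf S$. For $\mathbf I$ disjoint from $\mathbf S$, we write $\mathfrak C(\mathbf S|\mathbf I)$ for the set of classes on $\mathbf S$ with inputs in $\mathbf I$.

Two later arguments need a refinement of Markov equivalence, so we allow some pairs of variables to be declared *frozen*. A frozen pair may not carry a bidirected edge. Two graphs are *equivalent* if they are Markov equivalent and have identical edges on frozen pairs. By default no pair is frozen, and $\mathfrak C(\mathbf V|\varnothing)$ is then the set of all MECs. Theorems 1–3, Propositions 1–4, and the algorithm of Theorem 5 hold for any choice of frozen pairs. The transformations in Fact 2(a) and (c) stay within a class.

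**Definition 3 (terminal set).** A set $\mathbf K\subseteq\mathbf S$ is *terminal* in a graph on $\mathbf S$ if every edge with exactly one endpoint in $\mathbf K$ is a directed edge into $\mathbf K$. It is terminal in a class if it is terminal in some member.

Let $\mathcal G-\mathbf K$ be $\mathcal G$ without the edges that meet $\mathbf K$. Let $\mathcal G_{\mathbf K}$ consist of the edges of $\mathcal G$ with an arrowhead in $\mathbf K$.

**Proposition 1.** *Let $\mathbf K\subseteq\mathbf S$.*

*(i) If $\mathcal G$ and $\mathcal H$ are equivalent graphs on $\mathbf S$, then $\mathcal G-\mathbf K$ and $\mathcal H-\mathbf K$ are equivalent graphs on $\mathbf S\setminus\mathbf K$.*

*(ii) The graphs on $\mathbf S$ in which $\mathbf K$ is terminal are exactly the unions $\mathcal G_1\cup\mathcal G_2$, where $\mathcal G_1$ is a graph on $\mathbf S\setminus\mathbf K$ with no input in $\mathbf K$ and $\mathcal G_2$ is a graph on $\mathbf K$. Two such unions are equivalent if and only if their first parts are equivalent and their second parts are equivalent.*

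Deletion and union are therefore well defined on classes. We denote them by $\mathcal M-\mathbf K$ and $\mathcal M_1\oplus\mathcal M_2$. If $\mathbf K$ is terminal in $\mathcal M$, there is a unique class $\mathcal M_{\mathbf K}$ on $\mathbf K$ with $\mathcal M=(\mathcal M-\mathbf K)\oplus\mathcal M_{\mathbf K}$.

### Removable Blocks

**Definition 4 (block, block order).** A *block* is a class on a set $\mathbf K\ne\varnothing$ in which no nonempty proper subset of $\mathbf K$ is terminal. A set $\mathbf K$ is *removable* in $\mathcal M$ if it is terminal and $\mathcal M_{\mathbf K}$ is a block. A *block order* of $\mathcal M$ is a sequence of blocks $(\beta_1,\dots,\beta_m)$ with $\mathcal M=\beta_m\oplus\dots\oplus\beta_1$.

**Proposition 2.** *The removable sets of a class are its minimal nonempty terminal sets. In particular, every class has a block order.*

A block on one variable $X$ is a choice of parent set $\mathbf P$, and we denote it by $(X,\mathbf P)$. All other blocks are called *nontrivial*.

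A block can contain several districts. Take the cycle $X_1\to X_2\leftrightarrow X_3\to X_4\leftrightarrow X_1$ and add $X_5\to X_1$ and $X_6\to X_3$. The unshielded triples fix every mark on the cycle, so $X_1,\dots,X_4$ form one block. Subdividing $X_1\to X_2$ gives arbitrarily large blocks of width $4$.

Different removable sets may be terminal in different members of a class. Nevertheless, they can interact in only one way.

**Theorem 1.** *Distinct removable sets of a class are disjoint. If an edge joins two of them, then they are single variables $X$ and $Y$, the pair is not frozen, and $X$ and $Y$ have the same neighbors apart from each other.*

**Theorem 2 (unique factorization).** *All block orders of a class contain the same nontrivial blocks. Moreover, let $f$ be a function from blocks to a commutative ring such that*

$$f(X,\mathbf P)\,f(Y,\mathbf P\cup\{X\})=f(Y,\mathbf P)\,f(X,\mathbf P\cup\{Y\})\tag{2}$$

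*for all unfrozen pairs $X,Y\notin\mathbf P$. Then $\prod_if(\beta_i)$ is the same for all block orders of a class.*

Like r-orders, block orders depend only on the MEC. Unlike r-orders, they split the model into conditional models that can be chosen and scored separately.

## 4 Summing over MECs

In this section, we first specify the weights. We then derive a recurrence for their sum and give two algorithms that evaluate it.

### 4.1 Score of a MEC

**Definition 5 (score).** A *score* is a function $W$ from classes to a commutative ring that equals $1$ for the class on $\varnothing$ and satisfies $W(\mathcal M_1\oplus\mathcal M_2)=W(\mathcal M_1)W(\mathcal M_2)$.

By Theorem 2, any block weights that satisfy (2) extend to a score. Condition (2) is the usual score equivalence for DAGs, and it places no restriction on nontrivial blocks.

For example, in a linear Gaussian model the density is a product of one conditional density per block, with separate parameters. Give single variables the BGe prior (Geiger and Heckerman 2002), and put any prior on the parameters of a fixed representative of each nontrivial block. The marginal likelihood is then a score, and $W/Z$ is the posterior under the uniform prior over MECs.

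Some scores split further. We call $W$ a *district score* if there is a function $\phi$ such that

$$W(\mathcal M)=\prod_{\text{districts }\mathbf D\subseteq\mathbf S}\phi(\mathcal G_{\mathbf D})$$

for every class $\mathcal M$ on a set $\mathbf S$ and every loyal member $\mathcal G$. The exponentiated Gaussian BIC is an example. It factors over districts (Chen, Dash, and Gao 2021), and Markov equivalent MAGs have the same Gaussian model (Richardson and Spirtes 2002).

By the confounded variables of a class, we mean those of its loyal members.

**Proposition 3.** *Every district score is a score. Every loyal member of a class attains the width of the class, and the indicator of having width at most $c$ is a score. The width of a block is its number of confounded variables.*

### 4.2 A Recurrence that Counts Each MEC Once

Fix a score $W$, and let $Z(\mathbf S|\mathbf I)$ be its sum over $\mathfrak C(\mathbf S|\mathbf I)$. Our target is $Z=Z(\mathbf V|\varnothing)$.

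Let $b(\mathbf K,\mathbf I)$ be the total weight of the nontrivial blocks on $\mathbf K$ with inputs in $\mathbf I$. For $\mathbf K=\{X_1,\dots,X_k\}$, listed in the reference order, put

$$q(\mathbf K,\mathbf I)=\sum_{\mathbf P\subseteq\mathbf I}\ \prod_{i=1}^kW\big(X_i,\mathbf P\cup\{X_1,\dots,X_{i-1}\}\big),$$

except that $q(\mathbf K,\mathbf I)=0$ if $\mathbf K$ contains a frozen pair. Thus $q$ is the total weight of the cliques on $\mathbf K$ with a common set of outside parents. Finally, put $\Lambda(\varnothing,\mathbf I)=1$ and

$$\Lambda(\mathbf R,\mathbf I)=\sum_{\text{partitions }\mathcal P\text{ of }\mathbf R}\ \prod_{\mathbf K\in\mathcal P}\Big((-1)^{|\mathbf K|}q(\mathbf K,\mathbf I)-b(\mathbf K,\mathbf I)\Big).$$

**Theorem 3.** *We have $Z(\varnothing|\mathbf I)=1$ and, for $\mathbf S\neq\varnothing$,*

$$Z(\mathbf S|\mathbf I)=-\sum_{\varnothing\ne\mathbf R\subseteq\mathbf S}\Lambda\big(\mathbf R,\ \mathbf I\cup(\mathbf S\setminus\mathbf R)\big)\,Z(\mathbf S\setminus\mathbf R\,|\,\mathbf I).\tag{3}$$

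As an illustration, let $n=4$ and $W\equiv1$. The nonzero values of $b$ are $2$, $9$, and $3$, for $(|\mathbf K|,|\mathbf I|)=(2,2)$, $(3,1)$, and $(4,0)$. Equation (3) gives $185+24+36+3=248$ MECs. The first term is the number of MECs that contain a DAG (Gillispie and Perlman 2001).

### 4.3 Algorithmic Approaches to Computing the Sum

#### A list of candidate blocks

Exact methods for DAGs start from a list of weighted parent sets. The corresponding input here is a list of weighted blocks.

> **Algorithm 1: Summing over MECs**
>
> 1. Tabulate $b(\mathbf K,\mathbf I)$ and $q(\mathbf K,\mathbf I)$ for all disjoint $\mathbf K,\mathbf I$.
> 2. For each $\mathbf I$, tabulate $\Lambda(\cdot,\mathbf I)$ by fast subset convolution.
> 3. Compute $Z(\mathbf S|\varnothing)$ from (3), in order of increasing $|\mathbf S|$.
> 4. Return $Z(\mathbf V|\varnothing)$.

**Theorem 4.** *Suppose that a score vanishes on all blocks outside a given list of $L$ weighted blocks. Then Algorithm 1 computes $Z$ in $O(n^23^n+L)$ operations.*

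Let $\mathfrak F_{w,d}$ be the family of MECs with a block order in which every block has at most $w$ variables, each incident to at most $d$ edges of that block. It contains the MEC of every MAG of maximum degree at most $d$ whose strong components have at most $w$ vertices.

**Corollary 1.** *If $(d+1)w\le n/\log_3(3n)$, then any score can be summed over $\mathfrak F_{w,d}$ in $3^n\operatorname{poly}(n)$ operations, including the construction of the list.*

#### Bounded confounding width

Large blocks are too numerous to list, even at width $4$. For district scores, we can compute $b$ without listing them. We first sum over classes that have few confounded variables in total.

**Proposition 4.** *Let $W$ be a district score, let $2\le c\le n$, and let $j\le c$. The total weight of the classes in $\mathfrak C(\mathbf S|\mathbf I)$ with exactly $j$ confounded variables can be computed in $2^{O(cn)}$ operations.*

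We then solve (3) for $b$, and run Algorithm 1 on the result. The blocks can now be combined freely, so the bound on the total number of confounded variables disappears.

**Theorem 5.** *Let $W$ be a district score and let $2\le c\le n$. The sum of $W$ over all MECs of width at most $c$ can be computed in $2^{O(cn)}$ operations. For $c\le n/2$, every deterministic algorithm with black-box access to $\phi$ needs $2^{\Omega(cn)}$ evaluations in the worst case.*

For $c\le n/2$, the running time is thus polynomial in the number of local scores that any exact method must read.

## 5 Second Stage: Posterior Probabilities and Samples

We consider three kinds of *patterns*:

- an edge between $X$ and $Y$;
- the edge $X\leftrightarrow Y$;
- a path $(X,B,Y)$ on which $B$ is a collider.

A *query* requires some patterns and forbids others. It may mention a collider $(X,B,Y)$ only if it forbids an edge between $X$ and $Y$. A MEC satisfies a query if its loyal members do. In particular, requiring $X\leftrightarrow Y$ asks that this edge appear in the PAG, which means that every member of the MEC attributes the dependence to confounding.

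**Theorem 6.** *In the setting of Theorem 4 or Theorem 5, suppose that the weights are nonnegative and their sum is positive. With polynomially many runs of the corresponding algorithm, one can*

*(i) compute the exact posterior probability of any query;*

*(ii) draw a PAG exactly from the posterior.*

*In the setting of Theorem 5, one can also*

*(iii) compute the exact posterior probability of each arrowhead of the PAG.*

By (ii) and Hoeffding's inequality, $O(\varepsilon^{-2}\log(n/\delta))$ independent samples estimate the posterior probabilities of all PAG marks within $\varepsilon$, with probability at least $1-\delta$.

## 6 Conclusion, Limitations, Future Work

We showed that every MEC of MAGs has an essentially unique factorization into removable blocks. This extends exact Bayesian structure learning by dynamic programming to systems with unobserved confounders, with the prior placed directly on MECs.

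Our results are theoretical, and we report no experiments. We did not optimize the constant in the exponent of Theorem 5. The recurrence has alternating signs, so an implementation needs exact or high-precision arithmetic. Posterior probabilities of PAG tails are obtained by sampling and are not computed exactly. Theorem 5 bounds the confounded variables per strong component, and it gives no single-exponential bound when only the districts are small. That case and selection bias are left for future work.

# Appendix: Technical Proofs

## A Proofs for Section 3

### Proof of Proposition 1

(i) Deleting edges preserves ancestrality. An inducing path or a witness in the smaller graphs avoids $\mathbf K$. Adjacencies outside $\mathbf K$ are unchanged, so the same path is an inducing path or a witness in the original graphs. The claim follows from Fact 1.

(ii) We first note that in an ancestral graph, an inducing path $(X,V_1,\dots,V_k,Y)$ between nonadjacent vertices has only bidirected edges. The arrowhead at $V_1$ shows that $V_1$ is not an ancestor of $X$, so it is an ancestor of $Y$. Likewise, $V_k$ is an ancestor of $X$ and not of $Y$. If $X\to V_1$, then $V_k$ would be an ancestor of $Y$. Hence $X\leftrightarrow V_1$, and symmetrically $V_k\leftrightarrow Y$. The remaining edges join two colliders.

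Let $\mathbf T=\mathbf S\setminus\mathbf K$, and let $\mathcal G=\mathcal G_1\cup\mathcal G_2$ have the stated form. The edges of $\mathcal G_2$ are exactly those that meet $\mathbf K$. Every bidirected edge lies within $\mathbf T$ or within $\mathbf K$. A directed path between two vertices of $\mathbf T$ stays in $\mathbf T$, and the same holds for $\mathbf K$. Thus any violation of ancestrality or maximality lies in one part, and $\mathcal G$ is a MAG exactly when both parts are.

Let $\mathcal H=\mathcal H_1\cup\mathcal H_2$ be a second such union. Skeletons and frozen pairs can be compared part by part, so assume that they agree. It remains to compare witnesses.

Take a witness for $\mathcal G,\mathcal H$, say with $B$ a collider in $\mathcal G$. The vertices $Q_1,\dots,Q_k,B$ lie in one district of $\mathcal G$. If this district lies in $\mathbf K$, then the edges of the path and the edges $Q_i\to Y$ all meet $\mathbf K$, and we have a witness for $\mathcal G_2,\mathcal H_2$. If it lies in $\mathbf T$, then $A$ and $Y$ send arrowheads into $\mathbf T$. They are therefore outside $\mathbf K$, and we have a witness for $\mathcal G_1,\mathcal H_1$.

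Conversely, a witness for $\mathcal G_1,\mathcal H_1$ is one for $\mathcal G,\mathcal H$, as in (i). Consider a witness for $\mathcal G_2,\mathcal H_2$. In the graph where $B$ is a noncollider, one of $A,Y$ is a child of $B$, by (1) if $k\ge1$ and directly if $k=0$. That endpoint lies in $\mathbf K$. Hence $A$ and $Y$ remain nonadjacent in the unions, and the path is a witness for $\mathcal G,\mathcal H$. ∎

### Proof of Proposition 2

Let $\mathbf K$ be terminal in $\mathcal G\in\mathcal M$, and let $\mathbf J\subseteq\mathbf K$. We show that $\mathbf J$ is terminal in $\mathcal M$ if and only if it is terminal in $\mathcal M_{\mathbf K}$.

If $\mathbf J$ is terminal in a member of $\mathcal M_{\mathbf K}$, take the union of that member with $\mathcal G-\mathbf K$. Conversely, let $\mathbf J$ be terminal in $\mathcal H\in\mathcal M$. By Proposition 1, the graph $\mathcal G'=(\mathcal G-\mathbf J)\cup\mathcal H_{\mathbf J}$ belongs to $\mathcal M$. Both $\mathbf J$ and $\mathbf K$ are terminal in $\mathcal G'$, so $\mathbf J$ is terminal in $\mathcal G'_{\mathbf K}\in\mathcal M_{\mathbf K}$.

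This proves the first claim. Since $\mathbf S$ is terminal in any class on $\mathbf S$, a removable set exists whenever $\mathbf S\ne\varnothing$. Repeated removal gives a block order. ∎

### Proof of Theorem 1

We first show that a removable set $\mathbf K$ with $|\mathbf K|\ge2$ is terminal in *every* loyal member. It is terminal in some loyal member, because Fact 2(a) preserves directed edges. By Fact 2(c), it suffices to check that it stays terminal when a covered edge $X\to Y$ is reversed.

Only the case $X\notin\mathbf K$, $Y\in\mathbf K$ needs attention. Before the reversal, the spouses of $X$ lie outside $\mathbf K$ and those of $Y$ lie inside. These sets are equal, so both are empty. The parents of $X$ lie outside $\mathbf K$, and hence so does $Pa(Y)=Pa(X)\cup\{X\}$. Thus every edge between $Y$ and $\mathbf K\setminus\{Y\}$ is directed away from $Y$. It follows that $\mathbf K\setminus\{Y\}$ is terminal, which contradicts Proposition 2. So this case does not occur.

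Now let $\mathbf K\ne\mathbf K'$ be removable, with $|\mathbf K|\ge2$. Choose a loyal member in which $\mathbf K'$ is terminal. Then $\mathbf K$ is terminal in it too, and so is $\mathbf K\cap\mathbf K'$. By minimality, the intersection is empty. No edge joins the two sets, since it would have to be directed into both.

It remains to consider adjacent removable variables $X$ and $Y$. Let $\{X\}$ be terminal in $\mathcal G$ and $\{Y\}$ in $\mathcal H$. The edge between $X$ and $Y$ has opposite directions in these graphs, so the pair is not frozen. Suppose that $A\ne Y$ is adjacent to $X$ but not to $Y$. Then $X$ is a collider on $(A,X,Y)$ in $\mathcal G$ but not in $\mathcal H$, contrary to Fact 1. The same argument applies with $X$ and $Y$ exchanged. ∎

### Proof of Theorem 2

We use induction on $|\mathbf S|$. Consider two block orders of $\mathcal M$ that begin with $\beta$ on $\mathbf K$ and $\beta'$ on $\mathbf K'$. If $\mathbf K=\mathbf K'$, then $\beta=\beta'$, and we apply the induction hypothesis to $\mathcal M-\mathbf K$.

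Otherwise, the two sets are disjoint by Theorem 1. Deleting $\mathbf K$ from a member in which $\mathbf K'$ is terminal shows that $\mathbf K'$ is terminal in $\mathcal M-\mathbf K$. Put $\gamma'=(\mathcal M-\mathbf K)_{\mathbf K'}$, and symmetrically $\gamma=(\mathcal M-\mathbf K')_{\mathbf K}$.

If no edge joins the sets, then $\gamma=\beta$ and $\gamma'=\beta'$. If an edge joins them, Theorem 1 gives

$$\beta=(X,\mathbf P\cup\{Y\}),\quad\gamma'=(Y,\mathbf P),\quad\beta'=(Y,\mathbf P\cup\{X\}),\quad\gamma=(X,\mathbf P)$$

for some $\mathbf P$. Fix a block order $\sigma$ of $\mathcal M-(\mathbf K\cup\mathbf K')$. In both cases, $(\beta,\gamma',\sigma)$ and $(\beta',\gamma,\sigma)$ are block orders of $\mathcal M$ with the same nontrivial blocks and, by (2), the same product. By the first paragraph, each agrees in these respects with one of the two given orders. ∎

## B Proofs for Section 4

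### Proof of Proposition 3

Let $\mathcal M=\mathcal M_1\oplus\mathcal M_2$. By Fact 2(a), it has a loyal member $\mathcal G_1\cup\mathcal G_2$ with $\mathcal G_i\in\mathcal M_i$. Both parts are loyal. Otherwise, applying Fact 2(a) to a part and then Proposition 1 would give an equivalent graph that lacks one of the bidirected edges. The districts and strong components of the union are those of its parts. Hence district scores are multiplicative.

Next, reversing a covered edge $X\to Y$ preserves reachability between confounded variables. If $X$ and $Y$ have a common spouse, they are mutually reachable both before and after the reversal. Otherwise, neither is confounded. A path between confounded variables that uses $X\to Y$ then enters $X$ from a parent, which is also a parent of $Y$, so the edge can be bypassed. The same argument applies to the inverse reversal.

By Fact 2(c), all loyal members therefore have the same width. This is the minimum, since directing bidirected edges cannot increase the width. By the first paragraph, the width of $\mathcal M$ is the larger of the widths of $\mathcal M_1$ and $\mathcal M_2$, so the indicator is a score.

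Finally, a graph on $\mathbf K$ has no nonempty proper terminal subset exactly when $\mathbf K$ is a strong component. This proves the claim about blocks. ∎

### Proof of Theorem 3

A *layer* on $\mathbf R$ is a partition of $\mathbf R$ into pieces, with all inputs outside $\mathbf R$. Each piece carries one of the following:

- a nontrivial block;
- a clique without frozen pairs, together with a set of outside parents common to all of its vertices.

We orient cliques by the reference order. The union of the pieces defines a class on $\mathbf R$. The *units* of a layer are its pieces of the first kind and the individual vertices of its cliques.

**Lemma 1.** *Fix $\mathbf R\subseteq\mathbf S$. The map $(\mathcal M',\ell)\mapsto(\mathcal M'\oplus\ell,\ \text{units of }\ell)$ is a bijection between*

- *pairs of a class $\mathcal M'\in\mathfrak C(\mathbf S\setminus\mathbf R\,|\,\mathbf I)$ and a layer $\ell$ on $\mathbf R$ with inputs in $\mathbf I\cup(\mathbf S\setminus\mathbf R)$, and*
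- *pairs of a class $\mathcal M\in\mathfrak C(\mathbf S|\mathbf I)$ and a collection $\mathcal A$ of its removable sets with union $\mathbf R$.*

*Proof.* Each piece is terminal in $\mathcal M'\oplus\ell$, so the pieces of the first kind are removable. Within a clique, exchanging two consecutive vertices reverses a covered, unfrozen edge. Any vertex of the clique can thus be made terminal. Hence all units are removable.

For the inverse, take $(\mathcal M,\mathcal A)$. By Theorem 1, the sets in $\mathcal A$ are disjoint. Its single variables fall into cliques without frozen pairs, each with a common outside neighborhood. No edge joins two distinct sets among these cliques and the larger sets of $\mathcal A$. Give each clique its outside neighborhood as parent set, and each larger set $\mathbf K$ the block $\mathcal M_{\mathbf K}$. This defines a layer $\ell$.

Remove the sets of $\mathcal A$ one at a time. Each stays terminal when others are deleted. A larger set keeps its block, since it loses no edge, and the block of a single variable is determined by its remaining neighbors. Hence $\mathcal M=(\mathcal M-\mathbf R)\oplus\ell$. Conversely, this construction recovers $\mathcal M'$ and $\ell$ from $\mathcal M'\oplus\ell$ and the units of $\ell$, by Proposition 1. ∎

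Every class on $\mathbf S\ne\varnothing$ has a removable set. Therefore

$$0=\sum_{\mathcal M\in\mathfrak C(\mathbf S|\mathbf I)}W(\mathcal M)\sum_{\mathcal A}(-1)^{|\mathcal A|},$$

where $\mathcal A$ ranges over all collections of removable sets of $\mathcal M$. Group the terms by the union $\mathbf R$ of $\mathcal A$, and apply Lemma 1. The weight factors into $W(\mathcal M')$ and the weights of the pieces. A nontrivial block has sign $-1$, and a clique on $\mathbf K$ has sign $(-1)^{|\mathbf K|}$. So the terms with union $\mathbf R$ sum to

$$\Lambda\big(\mathbf R,\mathbf I\cup(\mathbf S\setminus\mathbf R)\big)\,Z(\mathbf S\setminus\mathbf R\,|\,\mathbf I).$$

For $\mathbf R=\varnothing$ this equals $Z(\mathbf S|\mathbf I)$, which gives (3). ∎

### Proof of Theorem 4

There are $3^n$ pairs of disjoint sets $(\mathbf K,\mathbf P)$. For each pair, compute the weight of the clique on $\mathbf K$ with outside parents $\mathbf P$, and the total weight of the listed nontrivial blocks on $\mathbf K$ with input set exactly $\mathbf P$. This takes $O(n3^n+L)$ operations. For each $\mathbf K$, a fast zeta transform gives the sums over $\mathbf P\subseteq\mathbf I$ for all $\mathbf I$. Thus $q$ and $b$ take $O(n3^n)$ further operations.

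Fix $\mathbf I$, and list the other variables as $X_1,\dots,X_m$. Suppose that $\Lambda(\cdot,\mathbf I)$ is known on the subsets of $\{X_1,\dots,X_{i-1}\}$. Splitting off the piece that contains $X_i$ expresses its values on these subsets with $X_i$ added as one subset convolution. This costs $O(i^22^i)$ operations (Björklund et al. 2007). Summing over $i$ and $\mathbf I$ gives $O(n^23^n)$. Step 3 takes $O(3^n)$ operations, and it is correct by Theorem 3. ∎

### Proof of Corollary 1

The restriction on blocks satisfies (2), because for single variables it depends only on $|\mathbf P|$. By Theorem 2, the indicator of $\mathfrak F_{w,d}$ is a score, and we multiply $W$ by it.

A graph on at most $w$ variables that obeys the degree bound is specified by listing these variables and, for each, at most $d$ neighbors with edge types. There are at most $(3n)^{(d+1)w}\le3^n$ such descriptions. Enumerate them and keep the MAGs. For each set $\mathbf K$, group the graphs on $\mathbf K$ by a complete invariant of Markov equivalence that is computable in polynomial time, such as the parametrizing sets of size at most three (Hu and Evans 2020).

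The degree bound depends only on the skeleton, so each group is a full class. It is a block exactly when $\mathbf K$ is a strong component of every member. This produces a list with $L\le3^n$, and Theorem 4 applies. ∎

### Proof of Proposition 4

We rewrite the sum over classes as a signed sum over loyal graphs. We then divide this sum into $2^{O(cn)}$ parts that factor over variables.

*Step 1: The directed parts of a class.* For a set $\mathbf E$ of bidirected edges, define $\mathbf E$-equivalence by additionally freezing every pair of variables whose spouse sets in $\mathbf E$ differ. Let $\mathcal M$ be a class whose loyal members have bidirected part $\mathbf E$. We claim that their directed parts are exactly the DAGs in one $\mathbf E$-class.

By Fact 2(c), the loyal members are connected by covered reversals on unfrozen pairs. Each of these is a covered reversal of the directed part, on a pair with equal spouse sets, so it preserves the $\mathbf E$-class. Conversely, DAGs are loyal, so two $\mathbf E$-equivalent DAGs are connected by covered reversals on pairs with equal spouse sets that were not originally frozen. Starting from a loyal member of $\mathcal M$, each of these edges is also covered in the mixed graph. By Fact 2(b), each reversal gives another loyal member of $\mathcal M$.

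*Step 2: A signed sum.* An $\mathbf E$-*layering* $\lambda$ is a sequence of layers on nonempty sets $\mathbf R_1,\dots,\mathbf R_m$ that partition $\mathbf S$. All pieces are cliques with no pair frozen under $\mathbf E$-equivalence. The inputs of layer $i$ lie in $\mathbf I\cup\mathbf R_{i+1}\cup\dots\cup\mathbf R_m$. Let $\mathcal G^\lambda$ be the resulting DAG, and put $\operatorname{sgn}\lambda=(-1)^{|\mathbf S|-m}$.

For every $\mathbf E$-class $\mathcal D$ on $\mathbf S$ with inputs in $\mathbf I$ that contains a DAG, we have

$$\sum_{\lambda:\ \mathcal G^\lambda\in\mathcal D}\operatorname{sgn}\lambda=1.$$

Indeed, all blocks of $\mathcal D$ are single variables, by Theorem 2. By Lemma 1, the possible first layers correspond to the nonempty sets $\mathbf R$ of removable variables. By induction, the layerings of $\mathcal D-\mathbf R$ contribute $1$, and $\sum_{\mathbf R\ne\varnothing}(-1)^{|\mathbf R|-1}=1$.

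Together with Step 1, this shows that the required total equals

$$\sum_{\mathbf E}\ \ \sum_{\lambda:\ \mathcal G=\mathcal G^\lambda\cup\mathbf E\text{ is a loyal MAG}}\operatorname{sgn}\lambda\ \prod_{\text{districts }\mathbf D\subseteq\mathbf S}\phi(\mathcal G_{\mathbf D}).\tag{4}$$

Here $\mathbf E$ ranges over the sets of bidirected edges on originally unfrozen pairs of $\mathbf S$ that cover exactly $j$ variables.

*Step 3: Profiles.* Let $\mathbf C$ be the set of variables covered by $\mathbf E$. The *profile* of $\mathcal G=\mathcal G^\lambda\cup\mathbf E$ consists of $\mathbf E$, the parent sets of the variables in $\mathbf C$, and, for every $X\in\mathbf S$, the set $a(X)$ of its ancestors in $\mathbf C$. There are at most $2^{n+c^2+2cn}$ candidate profiles. We show that the profile decides whether $\mathcal G$ is a loyal MAG.

The directed part of $\mathcal G$ is acyclic. By the observation on inducing paths in the proof of Proposition 1, being a MAG then depends only on the edges within $\mathbf C$ and the ancestor relation on $\mathbf C$. The profile records both.

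Suppose that $\mathcal G$ is a MAG. By Fact 2(a), it fails to be loyal exactly when directing a nonempty subset of $\mathbf E$ gives a Markov equivalent MAG $\mathcal H$. There are at most $3^{c^2}$ choices. For each, the ancestor relation of $\mathcal H$ on $\mathbf C$ is the transitive closure of the old relation and the new edges, and any directed cycle uses a new edge. So the profile decides whether $\mathcal H$ is a MAG.

If it is, then in any witness $B$ is a collider in $\mathcal G$ and has lost an arrowhead in $\mathcal H$. We may take $B\leftrightarrow Y$ to be in $\mathbf E$, by (1) if $k\ge1$ and by symmetry if $k=0$. Hence $Q_1,\dots,Q_k,B,Y\in\mathbf C$, and the profile records all edges of the path and all edges between the $Q_i$ and $Y$. It also records any edge between $A$ and $Y$, except for an edge $Y\to A$ with $A\notin\mathbf C$. That exception is impossible. It would give the cycle $Y\to A\to Q_1\to Y$ if $k\ge1$, and it would make $Y$ an ancestor of its spouse $B$ if $k=0$.

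Thus the profile decides whether a witness exists. Exhaustive search performs all of these checks in $2^{O(c^2)}\operatorname{poly}(n)$ operations.

*Step 4: Summing within a profile.* Fix a candidate profile that passes the checks, and put $a(X)=\varnothing$ for $X\notin\mathbf S$. Since $\mathcal G^\lambda$ is acyclic, $\mathcal G$ has this profile if and only if each variable in $\mathbf C$ has its prescribed parents and

$$a(X)=(\{X\}\cap\mathbf C)\cup\bigcup_{Y\in Pa(X)}a(Y)\qquad\text{for all }X\in\mathbf S.$$

Each condition concerns one variable and its parent set. Define $f(X,\mathbf P)=0$ if a condition fails. Otherwise, let $f(X,\mathbf P)=1$ for $X\in\mathbf C$ and $f(X,\mathbf P)=\phi(X,\mathbf P)$ for $X\notin\mathbf C$.

The districts in $\mathbf C$ contribute a factor that is fixed by the profile. Apart from this factor, the contribution of the profile to (4) is

$$\sum_\lambda\operatorname{sgn}\lambda\prod_{X\in\mathbf S}f\big(X,Pa_{\mathcal G^\lambda}(X)\big).$$

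Splitting off the first layer shows that this sum obeys (3), with $b=0$ and with $q$ formed from $f$ and the pairs frozen under $\mathbf E$-equivalence. This is a direct identity for sums over layerings, so $f$ need not satisfy (2). As in Theorem 4, evaluation takes $O(n^23^n)$ operations. The total over all profiles is $2^{O(cn)}$. ∎

### Proof of Theorem 5

*Upper bound.* Work in the ring $\mathbb R[x]/(x^{c+1})$, and multiply the weight of a class with $j$ confounded variables by $x^j$. The result is again a district score. Proposition 4 gives all $3^n$ of its sums $Z(\mathbf S|\mathbf I)$ in $2^{O(cn)}$ operations.

For $|\mathbf S|\ge2$, the quantity $b(\mathbf S,\mathbf I)$ occurs exactly once on the right side of (3), with coefficient $1$. It comes from $\mathbf R=\mathbf S$ and the partition with one piece. Every other value of $b$ in that equation has a smaller first argument, and $q$ is known. We can therefore solve for all values of $b$ in order of increasing $|\mathbf S|$. This takes $2^{O(n)}$ further operations if $\Lambda$ is computed along the way by splitting off one piece at a time.

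Adding the coefficients of $b(\mathbf K,\mathbf I)$ gives the total weight of the nontrivial blocks with at most $c$ confounded variables. By Proposition 3, these totals are the values of $b$ for the score $W\cdot\mathbb 1[\text{width}\le c]$. Steps 2–4 of Algorithm 1 now return the required sum.

*Lower bound.* We may assume that $n$ is large. Fix a set $\mathbf D$ of $c$ variables and make it a bidirected clique. Give its variables distinct parent sets of size $\lfloor(n-c)/2\rfloor$ in $\mathbf V\setminus\mathbf D$. Since $c\le n/2$, there are $2^{\Omega(cn)}$ such graphs $\mathcal H$.

Each $\mathcal H$ is a MAG of width $c$. It is loyal, because for distinct $X,Y\in\mathbf D$, some parent of $X$ is nonadjacent to $Y$. This places the arrowhead at $X$ on $X\leftrightarrow Y$ in an unshielded collider.

Consider a loyal graph with a district $\mathbf D$ such that $\mathcal G_{\mathbf D}=\mathcal H$. No variable of $\mathbf D$ shares its spouse set with another variable, so no covered reversal changes $\mathcal G_{\mathbf D}$. Start from $\phi\equiv1$ and change the single value $\phi(\mathcal H)$ to $2$. By Fact 2(c), this still defines a district score, and it strictly increases the sum. On the input $\phi\equiv1$, an exact algorithm must therefore evaluate $\phi$ at every $\mathcal H$. ∎

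## C Proof of Theorem 6

(i) Suppose that the query requires $r=O(n^3)$ patterns. For a loyal graph $\mathcal G$, set $\mu(\mathcal G)=0$ if it contains a forbidden pattern. Otherwise, set $\mu(\mathcal G)=z^s$, where $s$ is the number of required patterns it contains.

Every pattern present in $\mathcal G$ is present in exactly one district graph $\mathcal G_{\mathbf D}$, so $\mu$ factors over districts. Equivalent loyal graphs have the same skeleton, bidirected edges, and unshielded colliders. If a collider mentioned in the query is shielded, then a forbidden edge is present and $\mu$ vanishes on both graphs. Hence $\mu$ is a district score.

The product $W\mu$ is thus a score that vanishes wherever $W$ does, and it is a district score if $W$ is. Its sum is a polynomial in $z$ of degree at most $r$. The coefficient of $z^r$ is the weight of the MECs that satisfy the query. We obtain it by interpolation from $r+1$ runs, and divide by the normalizing constant.

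(ii) Draw the adjacencies one at a time, then the bidirected edges, and then the collider status of each unshielded triple. Each draw uses its probability conditional on the previous draws, which is a ratio of two queries. There are $O(n^3)$ draws.

By (1), two MAGs with the same skeleton, bidirected edges, and unshielded colliders have no witness. The draws therefore determine a unique MEC, which has the posterior distribution.

The complete orientation rules of Zhang (2008) produce its PAG in polynomial time. These rules need only the skeleton, the unshielded colliders, and the status of $B$ on the discriminating paths that they encounter. Such a path is discriminating in every member. By (1), $B$ is a collider on it exactly when $B\leftrightarrow Y$ was drawn.

(iii) The PAG has an arrowhead at $X$ on an edge between $X$ and $Y$ exactly when the two variables are adjacent and no member contains $X\to Y$.

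Freeze the pair $\{X,Y\}$. The resulting classes that contain $X\to Y$ correspond one to one to the MECs with a member containing $X\to Y$. Corresponding classes have the same weight and width, since by Fact 2(a) they share a loyal member. Under the refined equivalence, the pattern $X\to Y$ is invariant, and it lies in a single district graph. The argument for (i), with Theorem 5 applied to the refined equivalence, therefore computes the total weight of these MECs. Subtracting it from the weight of the MECs in which $X$ and $Y$ are adjacent, and normalizing, gives the required probability. ∎
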